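\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{structure}{Structural Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}

\title{Delayed Separation for Entangled Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ controllers that steer a finite classical plant over a finite
horizon and communicate with a delay of $n$ steps. They may share entanglement,
store quantum states and exchange quantum messages, all of arbitrary finite
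dimension. For every $K$ and $n$, the infimal cost is given by a dynamic program
on a time-invariant space, which is in general infinite-dimensional. Its state
consists of Witsenhausen's classical belief and the joint moments of the
measurements scheduled for $n-1$ steps. The program describes a quantum
coordinator. The controllers cannot copy this coordinator, but they can simulate
it to any accuracy. For $n=1$ the belief alone is an information state. Two
examples with $K=n=2$ show which classical properties are lost. In the first,
sharing all observations and actions is strictly worse than sending general
messages with the same delay. In the second, exactly optimal control of a fixed
plant needs a number of memory qubits that is exponential in the horizon.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The delayed sharing pattern asks how well separated controllers can perform when
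communication takes time. Witsenhausen~\cite{Wit} asserted that the shared data
can be replaced by a belief on the delayed state of the plant. Varaiya and
Walrand~\cite{VW} confirmed this for delay one and refuted it for longer delays.
Nayyar, Mahajan and Teneketzis~\cite{NMT} found the missing part of the
statistic: the partially evaluated control laws whose outcomes have not yet been
shared. Their proof introduces a coordinator who sees only the shared data. That
device became the common information approach~\cite{NMT2}; see~\cite{CGD} for
recent work on the same pattern.

These results assume that the controllers are classical. A communication delay
does not impose this. Entanglement can lower the cost of static and dynamic
teams without transmitting anything~\cite{SY,DK,Ana}, and Ding et
al.~\cite{Ding} have formulated general quantum strategies under latency
constraints. The limit that a delay places on control is therefore an
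optimization over quantum strategies. We know of no structural result or dynamic
program for that optimization.

The classical proof fails at its central step. There the coordinator is
fictitious because each controller runs its own copy of it. A coordinator for
entangled controllers holds a quantum system, which cannot be copied. There is
also a second difficulty. A measurement scheduled today may be entangled with
measurements scheduled long ago, so it is not clear that planning can proceed
one step at a time.

We resolve both difficulties for every number of controllers and every delay. We
show that a strategy can be assembled from pieces that are $n$ steps long,
provided only that consecutive pieces agree on their overlap. We then show by
examples that two other features of the classical theory do not survive.

\subsection{Notation}

Upper case letters denote random variables and lower case letters their values.
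Subscripts index time and superscripts index controllers. We abbreviate
$(Z_a,\dots,Z_b)$ to $Z_{a:b}$ and $(Z^1_t,\dots,Z^K_t)$ to $Z_t$. All alphabets
are finite and all Hilbert spaces are finite-dimensional. A \emph{channel} is a
completely positive trace-preserving map. An \emph{instrument} is a family of
completely positive maps, indexed by its outcomes, whose sum is a channel. An
\emph{involution} is a self-adjoint unitary. Identity tensor factors are often
omitted.

\subsection{Model}

The plant is that of~\cite{NMT}. Its initial state $X_0$ has law $\theta_1$. At
time $t=1,\dots,T$ it emits observations $Y_t$ according to a kernel
$\PP_t(y\mid X_{t-1})$. Controller $k$ sees $Y^k_t$ and chooses $U^k_t$. The
next state has law $\PP_t(x\mid X_{t-1},U_t)$, and the cost $c_t(X_t,U_t)$ is
charged. Put $Z^k_t=(Y^k_t,U^k_t)$. With delay $n\ge1$, the shared data at time
$t$ are $\Delta_t=Z_{1:t-n}$.

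Call a pair $(k,t)$ an \emph{event}, and order the events by
\[
 (j,s)\prec(k,t)\quad\Longleftrightarrow\quad
 s\le t-n,\ \text{ or }\ j=k\text{ and }s<t .
\]
A \emph{quantum strategy} has three ingredients.
\begin{enumerate}
\item An initial quantum state, independent of the plant, with one share for
each event.
\item A quantum system, called a \emph{wire}, from $e$ to $f$ for each pair
$e\prec f$.
\item For each event and each value of its observation, an instrument from its
share and incoming wires to its outgoing wires. The outcome is the action.
\end{enumerate}
Wires model both memory and messages, and they can carry classical data. A
quantum strategy is \emph{sharing-only} if nothing but $\Delta_t$ is
transmitted. Each controller then keeps one quantum system, initially entangled
with the others. It applies to this system instruments selected by $\Delta_t$,
its own observations and its own past actions.

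The \emph{behavior} $p(z_{1:t})$ of a strategy is the probability that it
produces $u_{1:t}$ when it is supplied with $y_{1:t}$. In closed loop,
\begin{equation}\label{eq:joint}
 \PP(x_{0:t},z_{1:t})=p(z_{1:t})\,\theta_1(x_0)
 \prod_{i=1}^t\PP_i(y_i\mid x_{i-1})\,\PP_i(x_i\mid x_{i-1},u_i).
\end{equation}
Thus the expected total cost is a linear function of the behavior.

\begin{problem}\label{prob:main}
Find the infimum $J^*$ of $\mathbb{E}\sum_{t=1}^Tc_t(X_t,U_t)$ over all quantum
strategies.
\end{problem}

\subsection{The structural results}

Define
\[
 \Theta_t=\PP(X_{t-1}\in\cdot\mid Z_{1:t-1}).
\]
By~\eqref{eq:joint}, this function of $Z_{1:t-1}$ does not depend on the
strategy. It is the belief that Witsenhausen and~\cite{NMT} attach to time
$t+n-1$. We index it by $t$ to simplify formulas.

\begin{structure}[Nayyar, Mahajan and Teneketzis~\cite{NMT}]
For classical controllers, an information state is formed by $\Theta_t$ and the
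control laws for times $t,\dots,t+n-2$, with $Z_{1:t-1}$ substituted into them.
\end{structure}

The second component is one decision tree of depth $n-1$ per controller. Its
quantum counterpart is defined as follows.

\begin{definition}
A \emph{program} of depth $m$ for controller $k$ is a family of projections
$P(w)$ on a Hilbert space, indexed by strings $w$ of at most $m$ pairs
$(y^k,u^k)$, such that
\[
 P(\emptyset)=1,\qquad \sum_{u}P\big(w\,(y,u)\big)=P(w)
 \quad\text{for all $y$ and $|w|<m$}.
\]
Its \emph{truncation} keeps the strings of length at most $m-1$. Its
\emph{conditioning} on a pair $z$ is the program $w\mapsto P(zw)$ on the range
of $P(z)$.
\end{definition}

\begin{definition}
Take programs $P^k$ of depth $m$ on spaces $H^k$, and a unit vector
$\psi\in H^1\otimes\dots\otimes H^K\otimes E$ with $E$ arbitrary. The
\emph{plan} that they realize is the collection $\Phi$ of all the moments
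\[
 \Big\langle\psi,\ \bigotimes_{k}P^k(w^k_1)\cdots P^k(w^k_{l_k})\,\psi\Big\rangle,
 \qquad l_k\ge1 .
\]
The set of plans of depth $m$ is $\cS_m$.
\end{definition}

Different realizations with equal moments are the same plan. For
$z=(z^1,\dots,z^K)$ write
$\Phi(z)=\langle\psi,\bigotimes_kP^k(z^k)\psi\rangle$. Truncating the programs
gives a plan $\Phi^-\in\cS_{m-1}$. If $\Phi(z)>0$, conditioning the programs and
projecting and normalizing $\psi$ gives a plan $\Phi^z\in\cS_{m-1}$. Its moments
are obtained by prefixing $z^k$ to each $w^k_i$ and dividing by $\Phi(z)$, so it
depends only on $\Phi$.

\begin{structure}[this paper]
For all $K$ and $n$, Problem~\ref{prob:main} has the information state
$(\Theta_t,\varphi_t)$ with $\varphi_t\in\cS_{n-1}$. That is, $J^*$ is the
infimal cost of a coordinator who chooses $\varphi_1$ and then, at each stage,
chooses
\[
 \Phi_t=\mu_t(\Theta_t,\varphi_t)\in\cS_n
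 \quad\text{subject only to}\quad\Phi_t^-=\varphi_t .
\]
The actions given the observations have law $\Phi_t(\cdot)$, and
$\varphi_{t+1}=\Phi_t^{Z_t}$. The controllers can reproduce the behavior of any
such coordinator to arbitrary accuracy.
\end{structure}

We call $\varphi_t$ the \emph{pending plan}. Estimation of the plant remains
classical and independent of the strategy. All earlier quantum operations matter
only through the pending plan. This is the quantum form of the delayed
separation of~\cite{NMT}.

Section~\ref{sec:proof} proves the structural result. Sections~\ref{sec:share}
and~\ref{sec:memory} give two examples with $K=n=2$. In the first, sharing-only
strategies are bounded away from optimality. In the second, exactly optimal
strategies exist for each horizon $T$, and all of them carry at least
$2^{\lfloor(T-1)/2\rfloor}$ qubits from each step to the next.
Section~\ref{sec:compare} compares the results with earlier work, and
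Section~\ref{sec:conclusion} concludes.

\section{Proof of the structural result}\label{sec:proof}

\subsection{Equivalence with a coordinator}

The argument has four stages.
\begin{enumerate}
\item We define the coordinator's strategies.
\item We convert a quantum strategy into a strategy of the coordinator.
\item We realize a strategy of the coordinator exactly, by a circuit that
respects the delay but has extra gates.
\item We remove the extra gates with arbitrarily small error.
\end{enumerate}

\subsection*{Stage 1}

A \emph{coordination strategy} assigns plans $\Phi_h\in\cS_n$ to histories
$h=z_{1:t-1}$, $t\le T$. Its behavior is defined by $p(\emptyset)=1$ and
$p(hz)=p(h)\Phi_h(z)$. Plans are assigned only where $p(h)>0$, and they must
satisfy
\begin{equation}\label{eq:consistent}
 \Phi_{hz}^-=\Phi_h^z .
\end{equation}
No relation is required between the Hilbert spaces on which different plans are
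realized.

\begin{theorem}\label{thm:equiv}
The behavior of every quantum strategy is the behavior of a coordination
strategy. The behavior of every coordination strategy is a limit of behaviors of
quantum strategies.
\end{theorem}

The theorem follows from Propositions~\ref{prop:down}, \ref{prop:circuit}
and~\ref{prop:relay}.

\subsection*{Stage 2}

\begin{proposition}\label{prop:down}
Every quantum strategy has the behavior of a coordination strategy.
\end{proposition}

\begin{proof}
Append $n-1$ time steps with constant actions, and purify the initial state to a
vector $\psi$. Treat each wire as a register that is initially blank. The
\emph{registers of an event} are its share, its incoming and outgoing wires, and
private ancillas. By Stinespring dilation, event $(k,t)$ applies a unitary
$W_{k,t}(y)$ to its registers and then measures a private ancilla with
projections $\Pi_{k,t}(u)$. No other event touches that ancilla. Incomparable
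events have disjoint registers.

For $h=z_{1:t-1}$, let $\psi_h$ be the result of applying to $\psi$, in order of
time, the operators $\Pi_{k,s}(u^k_s)W_{k,s}(y^k_s)$ with $s<t$. Then
$p(h)=\|\psi_h\|^2$. For $w=((y_1,u_1),\dots,(y_j,u_j))$ with $j\le n$, put
\[
 P^k_t(w)=W^*\,\Pi_{k,t}(u_1)\cdots\Pi_{k,t+j-1}(u_j)\,W,
 \qquad W=W_{k,t+j-1}(y_j)\cdots W_{k,t}(y_1).
\]
These projections form a program. Indeed, summing over $u_j$ removes the last
$\Pi$, and the last unitary then cancels because it commutes with the other
$\Pi$'s. Events of different controllers at times $t,\dots,t+n-1$ are
incomparable. Hence the $K$ programs act on disjoint registers, and together
with $\psi_h/\|\psi_h\|$ they realize a plan $\Phi_h$.

Conjugation by $\prod_jW_{j,t}(y^j)$ sends $P^k_t(z^kw)$ to
$\Pi_{k,t}(u^k)P^k_{t+1}(w)$ for $|w|\le n-1$. The projections $\Pi_{k,t}$
commute with all the $P^j_{t+1}$. Therefore
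\[
 \Big\langle\psi_h,\prod_k\prod_iP^k_t(z^kw^k_i)\,\psi_h\Big\rangle
 =\Big\langle\psi_{hz},\prod_k\prod_iP^k_{t+1}(w^k_i)\,\psi_{hz}\Big\rangle .
\]
With empty strings this gives $p(hz)=p(h)\Phi_h(z)$. With general strings it
gives~\eqref{eq:consistent}.
\end{proof}

\subsection*{Stage 3}

A \emph{relay circuit} is a finite acyclic network of gates joined by wires.
Each gate has a share of a joint initial state. The gates are the events, which
act as before, and additional \emph{relays}. A relay is a channel with no
observation and no action. We require that a directed path leads from an event
$e$ to an event $f$ only if $e\prec f$.

We need a standard way to store a program. Every program is a direct sum of
irreducible ones. Let $\cC=\bigoplus_\alpha H_\alpha$ be a direct sum of
pairwise inequivalent irreducible programs, and let $1_\alpha$ project onto
$H_\alpha$. Call a linear map $L:H\to\cC\otimes M$ \emph{labelled} if there are
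mutually orthogonal projections $Q_\alpha$ on $M$ with
\[
 (1_\alpha\otimes1)L=(1\otimes Q_\alpha)L\quad\text{for all }\alpha .
\]
Thus $M$ holds a record of $\alpha$. The same definition applies to a tensor
product of $K$ such spaces, with $\alpha$ a $K$-tuple. It applies to vectors by
taking $H=\mathbb{C}$.

\begin{lemma}\label{lem:label}
\begin{enumerate}
\item If all irreducible summands of a program $P$ on $H$ occur in $\cC$, there
is a labelled isometry $L:H\to\cC\otimes M$ with $LP(w)=(P_{\cC}(w)\otimes1)L$
for all $w$.
\item Let $L:H\to\cC\otimes M$ and $L':H\to\cC\otimes M'$ be labelled. Suppose
that $L^*(f\otimes1)L=L'^*(f\otimes1)L'$ for every product $f$ of program
projections on $\cC$. Then $L'=(1\otimes G)L$ for a contraction $G:M\to M'$.
This also holds for a tensor product of $K$ spaces $\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:label}.\end{proof}

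\begin{proposition}\label{prop:circuit}
Every coordination strategy has the behavior of a relay circuit.
\end{proposition}

\begin{proof}
Fix a realization of each of the finitely many plans $\Phi_h$.

\emph{Gates of one controller.} Fix $k$ and omit it from the notation. Let
$\cC_n$ contain one copy of each irreducible program that occurs for this
controller in the chosen realizations. For $m=n,\dots,1$, let $\cC_{m-1}$
contain one copy of each irreducible program that occurs in the truncation or in
a conditioning of $\cC_m$. Then $\cC_0=\mathbb{C}$. We write $P$ for the program
on any of these spaces.

Apply part~1 of Lemma~\ref{lem:label} to the truncation and the conditionings of
$\cC_m$. This gives labelled maps
\[
 S_m:\cC_m\to\cC_{m-1}\otimes M_m,\qquad R_m(z):\cC_m\to\cC_{m-1}\otimes N_m,
\]
where $R_m(z)$ is extended by zero off the range of $P(z)$, and $N_m$ is large
enough for all $z$. For $|w|\le m-1$,
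\begin{equation}\label{eq:SR}
\begin{aligned}
 S_m^*S_m&=1, & P(w)S_m&=S_mP(w),\\
 R_m(z)^*R_m(z)&=P(z),\qquad & P(w)R_m(z)&=R_m(z)P(zw).
\end{aligned}
\end{equation}

For $m\ge2$, compare the two orders of truncating and conditioning:
\begin{align*}
 L&=R_{m-1}(z)S_m:\ \cC_m\to\cC_{m-2}\otimes N_{m-1}\otimes M_m,\\
 L'&=S_{m-1}R_m(z):\ \cC_m\to\cC_{m-2}\otimes M_{m-1}\otimes N_m .
\end{align*}
Both are labelled, because the map applied last is labelled. By~\eqref{eq:SR},
$L^*L=P(z)$ and $P(w)L=LP(zw)$ for $|w|\le m-2$. The same identities hold for
$L'$. So part~2 of Lemma~\ref{lem:label} gives a contraction
$G_m(z):N_{m-1}\otimes M_m\to M_{m-1}\otimes N_m$ with
\begin{equation}\label{eq:exchange}
 S_{m-1}R_m(z)=G_m(z)\,R_{m-1}(z)S_m .
\end{equation}
The essential point is that $G_m(z)$ does not act on $\cC_{m-2}$. For $m=1$ put
$G_1(z)=R_1(z)S_1^*:M_1\to N_1$. Then $\sum_uG_1(y,u)^*G_1(y,u)=S_1S_1^*\le1$
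for each $y$.

Define isometries $\Omega_m:\cC_m\to M_1\otimes\dots\otimes M_m$ by $\Omega_0=1$
and $\Omega_m=\Omega_{m-1}S_m$. We claim that
\begin{equation}\label{eq:stair}
 \Omega_{m-1}R_m(z)=G_m(z)\cdots G_1(z)\,\Omega_m .
\end{equation}
For $m=1$ this follows from the definition of $G_1$. For $m\ge2$,
by~\eqref{eq:exchange} and induction,
\[
 \Omega_{m-2}S_{m-1}R_m(z)=G_m(z)\,\Omega_{m-2}R_{m-1}(z)S_m
 =G_m(z)\cdots G_1(z)\,\Omega_{m-1}S_m .
\]

\emph{Gates of the coordinator.} From now on, bold symbols denote tensor
products over the controllers. By part~1 of Lemma~\ref{lem:label}, each $\Phi_h$
is realized by a unit vector $\xi_h\in\boldsymbol{\cC}_n\otimes E$, with one
space $E$ for all $h$. Suppose that $\Phi_{hz}$ is defined. The vectors
\[
 \Phi_h(z)^{-1/2}\,\mathbf{R}_n(z)\xi_h
 \qquad\text{and}\qquad \mathbf{S}_n\xi_{hz}
\]
are labelled with respect to $\boldsymbol{\cC}_{n-1}$. By~\eqref{eq:SR} they
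realize $\Phi_h^z$ and $\Phi_{hz}^-$, which are equal. Hence there is a
contraction $\Gamma_{hz}:\mathbf{N}_n\otimes E\to\mathbf{M}_n\otimes E$ that
sends the first vector to the second. With~\eqref{eq:stair} this gives
\begin{equation}\label{eq:step}
 \Gamma_{hz}\,\mathbf{G}_n(z)\cdots\mathbf{G}_1(z)\,\boldsymbol{\Omega}_n\xi_h
 =\Phi_h(z)^{1/2}\,\boldsymbol{\Omega}_n\xi_{hz}.
\end{equation}

\emph{The circuit.} The initial state is $\boldsymbol{\Omega}_n\xi_\emptyset$.
Round $t$ has gates $(k,t,m)$ for $1\le m\le n$, and one coordinator gate if
$t<T$.
\begin{itemize}
\item Gate $(k,t,1)$ is the event $(k,t)$. Given $y$, it applies the instrument
with Kraus operators $G^k_1(y,u)$.
\item For $m\ge2$, gate $(k,t,m)$ applies $G^k_m(z^k_t)$. The value $z^k_t$
travels with the wires $N^k$.
\item The coordinator gate receives $\mathbf{N}_n$ and $z_t$ from the gates
$(k,t,n)$. It keeps $E$ and $h$ from the previous round, and applies
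$\Gamma_{hz_t}$.
\end{itemize}
Complete these maps to instruments and channels by adding arbitrary Kraus
operators. Suppose that round $t$ starts in the state
$\boldsymbol{\Omega}_n\xi_h$. By~\eqref{eq:stair} and~\eqref{eq:step}, the
listed operators produce $u_t$ with probability $\Phi_h(z_t)$, and for $t<T$
they leave the state $\boldsymbol{\Omega}_n\xi_{hz_t}$. These probabilities sum
to one, so the added operators never occur. The circuit therefore has the
required behavior.

\emph{The delay.} Attach to gate $(k,t,m)$ the set of events
\[
 \{(j,s):\ s\le t+m-1-n,\ \text{ or }\ j=k\text{ and }s\le t\}.
\]
Attach to the coordinator gate $[t]$ of round $t$ all events up to time $t$. The
wires are
\[
 (k,t,m)\to(k,t,m+1),\quad (k,t,m)\to(k,t+1,m-1),\quad
 (k,t,n)\to[t]\to(k,t+1,n),\quad [t]\to[t+1].
\]
The attached set does not decrease along any wire. The set attached to an event
$f$ is $\{e:e\preceq f\}$. So a path from $e$ to $f$ forces $e\prec f$.
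\end{proof}

For classical programs, the gates $G_m(z)$ substitute the newest private data
into the pending control laws. The circuit performs this substitution
coherently, and it returns everything else to the coordinator.

\subsection*{Stage 4}

We use port-based teleportation~\cite{IH,BK} in the following form. For every
dimension and every $\delta>0$, there is a finite entangled state of a sender
and a receiver, with the receiver's part divided into \emph{ports}, and there is
a measurement by the sender on an input system and her part. The outcome names a
port. The channel from the input to the named port is within $\delta$ of the
identity in diamond norm.

\begin{proposition}[cf.~\cite{Dolev,Ding}]\label{prop:relay}
The behavior of a relay circuit is a limit of behaviors of quantum strategies.
\end{proposition}

\begin{proof}
By inserting relays that bundle two wires, we may assume that every relay
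receives wires from at most two gates. Let $v$ be the last relay in a
topological order, so that all its outputs go to events. If it has no
predecessor, absorb it into the initial state. If it has one, absorb it into
that gate.

Otherwise let $a$ and $b$ be its predecessors, and give the share of $v$ to $a$.
We apply the protocol of Beigi and K\"onig~\cite{BK}. Gate $a$ makes the
measurement that teleports its part of the input of $v$ to $b$, and keeps the
outcome. Gate $b$ port-teleports the uncorrected system, together with its own
part, to $a$. On every port, $a$ applies the teleportation correction and then
the channel of $v$. It sends each successor of $v$ the appropriate output of
every port. Gate $b$ sends the name of the port to each successor, which
discards the other ports.

The operations of $a$ and $b$ act on different systems, and neither uses the
other's outcome. So they need no wire between them. The resulting channel is
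within $\delta$ of that of $v$. The new wires only shortcut paths through $v$,
and no remaining relay gains a predecessor. Repeat until no relay is left. The
result is a quantum strategy, and the errors add over finitely many steps.
\end{proof}

\subsection{Sequential decomposition}

For a belief $\theta$ and $z=(y,u)$, define
\begin{gather*}
 q_t(y\mid\theta)=\sum_x\theta(x)\PP_t(y\mid x),\qquad
 F_t(\theta,z)(x')=\frac{\sum_x\theta(x)\PP_t(y\mid x)\PP_t(x'\mid x,u)}
 {q_t(y\mid\theta)},\\
 C_t(\theta,z)=\sum_{x'}F_t(\theta,z)(x')\,c_t(x',u).
\end{gather*}
If $q_t(y\mid\theta)=0$, let $F_t(\theta,z)$ be an arbitrary belief.

\begin{theorem}\label{thm:dp}
Let $V_{T+1}=0$, and for $\varphi\in\cS_{n-1}$ let
\begin{equation}\label{eq:dp}
 V_t(\theta,\varphi)=\inf_{\Phi\in\cS_n:\ \Phi^-=\varphi}\
 \sum_{z:\,\Phi(z)>0}q_t(y\mid\theta)\,\Phi(z)
 \Big[C_t(\theta,z)+V_{t+1}\big(F_t(\theta,z),\Phi^z\big)\Big].
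\end{equation}
Then $J^*=\inf_\varphi V_1(\theta_1,\varphi)$. For every $\varepsilon>0$, some
coordination strategy of the form $\Phi_t=\mu_t(\Theta_t,\varphi_t)$ has cost at
most $J^*+\varepsilon$.
\end{theorem}

\begin{proof}
The cost is continuous in the behavior. So by Theorem~\ref{thm:equiv}, $J^*$ is
the infimum over coordination strategies. By~\eqref{eq:joint}, under such a
strategy $Z_t$ has conditional law $q_t(y\mid\Theta_t)\Phi_h(z)$ given the
history $h$. Moreover $\Theta_{t+1}=F_t(\Theta_t,Z_t)$, and the expected cost of
step $t$ given $Z_{1:t}$ is $C_t(\Theta_t,Z_t)$. Backward induction
with~\eqref{eq:consistent} shows that the cost from $h$ onward is at least
$V_t(\Theta_t,\Phi_h^-)$.

Conversely, every $\varphi$ has an extension, obtained by appending constant
actions. Choose $\varphi_1$ and each $\mu_t(\theta,\varphi)$ within
$\varepsilon/(T+1)$ of the corresponding infimum. This defines a coordination
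strategy whose cost is at most $\inf_\varphi V_1(\theta_1,\varphi)+\varepsilon$.
\end{proof}

\subsection{Computational aspects}

Theorem~\ref{thm:dp} is a decomposition, not an algorithm. Already for $T=1$,
Problem~\ref{prob:main} contains the entangled value of a two-player game, which
no algorithm can approximate~\cite{MIP}. The theorem does reduce design to
windows of length $n$. Any family of plans that
satisfies~\eqref{eq:consistent}, however it was found, gives a cost that the
controllers can approach.

\subsection{One-step delay}

\begin{corollary}\label{cor:one}
For $n=1$, the value functions depend on $\theta$ alone. For every
$\varepsilon>0$ there is an $\varepsilon$-optimal sharing-only strategy of the
following form. At time $t$ the controllers take an unused entangled state
selected by $\Theta_t$. Controller $k$ obtains $U^k_t$ from a measurement
selected by $(\Theta_t,Y^k_t)$, and then discards its part.
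\end{corollary}

\begin{proof}
The set $\cS_0$ is a single point, and $\Theta_t$ is known to all controllers at
time $t$. They share in advance a realization of $\mu_t(\theta)$ for each $t$
and each of the finitely many reachable $\theta$.
\end{proof}

Thus Witsenhausen's assertion for delay one remains true for entangled
controllers, up to an arbitrarily small loss.

\section{Sharing the data is not enough}\label{sec:share}

Classical controllers who share their observations and actions gain nothing from
further messages with the same delay. Deterministic strategies are optimal for
them, so each can recompute what the others would have sent. The implementation
in Stage~4 does use further messages. We show that such messages cannot always
be avoided.

The following standard fact (cf.~\cite{PSSTW}) is used here and in the next
section.

\begin{lemma}\label{lem:trace}
Consider a sequence of unit vectors $\psi$ and self-adjoint contractions
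$A_1,\dots,A_m$ and $B_1,\dots,B_m$, where each $A_i$ commutes with each $B_j$
and $(A_i-B_i)\psi\to0$. Along a subsequence,
$\tau(f)=\lim\langle\psi,f(A)\psi\rangle$ exists for all noncommutative
polynomials $f$. The polynomials with $f(A)\psi\to0$ along it form a proper
two-sided $*$-ideal.
\end{lemma}
\begin{proof}See Appendix~\ref{app:trace}.\end{proof}

\begin{theorem}\label{thm:share}
There is a problem with $K=n=2$ and $T=4$ in which a strategy that sends one
extra three-valued classical message has cost $1/18$, while the infimum over
sharing-only strategies is strictly larger than $1/18$.
\end{theorem}

\begin{proof}
The plant selects one of three tests uniformly. The indices $i,j$ below are
independent and uniform on $\{1,2,3\}$.
\begin{enumerate}
\item Event $(2,1)$ observes $j$ and event $(1,2)$ observes $i$. Both answer
with a sign. The signs must agree if $i=j$ and differ otherwise.
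\item Event $(1,2)$ observes $i$ and answers with a sign. Event $(2,3)$ observes
$\star$ and answers with $b\in\{1,2,3\}$. If $b=i$, the sign must be $+1$.
\item Events $(2,3)$ and $(1,4)$ observe $\star$. They must answer with the same
element of $\{1,2,3\}$.
\end{enumerate}
All other observations are blank and must be answered with a blank. The total
cost is $1$ if any requirement fails, and $0$ otherwise.

\emph{A strategy with a message.} The controllers share
$(|00\rangle+|11\rangle)/\sqrt2$. Let
$O_i=\cos(2\pi i/3)\sigma_z+\sin(2\pi i/3)\sigma_x$. A controller that observes
an index $i$ measures $O_i$. If $(2,1)$ observes a blank, it makes the
measurement with effects $(1+O_b)/3$, keeps $b$, and sends $b$ to controller~1.
Both answer $\star$ with $b$. Tests~2 and~3 are never failed. Test~1 is Mermin's
experiment~\cite{Mer}, and it is failed with probability
$\frac23\cdot\frac14=\frac16$. The cost is $1/18$.

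\emph{Sharing-only strategies.} Replace every answer of the wrong type by a
fixed answer of the right type, and continue as if that answer had occurred.
This does not lower the probability of any successful record. We may therefore
assume that blanks are answered by blanks. A controller is questioned at most
once, and at that moment all its other data are blank. So its answer comes from
a measurement of its initial share that depends only on the time and the
question.

After dilation we have a unit vector $\psi$ and projective measurements.
Controller~1 has involutions $A_i$ for time~2 and projections $Q_b$ for time~4.
Controller~2 has involutions $B_j$ for time~1 and projections $Q'_b$ for time~3.
Put $A=\sum_iA_i$ and $B=\sum_jB_j$. Test~1 is failed with probability
$\frac16+\frac{D}{18}$, where
\[
 D=\sum_i\|(A_i-B_i)\psi\|^2+\langle\psi,AB\psi\rangle
 \ \ge\ \frac14\sum_i\|(A_i-B_i)\psi\|^2+\frac14\|(A+B)\psi\|^2 .
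\]
The inequality uses $4AB=(A+B)^2-(A-B)^2$ and
$\|(A-B)\psi\|^2\le3\sum_i\|(A_i-B_i)\psi\|^2$. So the cost is at least $1/18$.
If it tends to $1/18$ along a sequence of strategies, the three tests give
\[
 (A_i-B_i)\psi\to0,\quad A\psi\to0,\quad (1-A_b)Q'_b\psi\to0,\quad
 (Q_b-Q'_b)\psi\to0 .
\]

Apply Lemma~\ref{lem:trace} to the operators $A_i,Q_b$. In the quotient by the
ideal,
\[
 A_1+A_2+A_3=0,\qquad A_bQ_b=Q_b=Q_bA_b .
\]
Let $\{a,b,c\}=\{1,2,3\}$. From $(A_b+A_c)^2=1$ we get $A_bA_c+A_cA_b=-1$, and
hence $Q_bA_cQ_b=-Q_b/2$. Also $Q_cA_cQ_b=0$, and
$Q_aA_cQ_b=-Q_a(A_a+A_b)Q_b=0$. Adding the three identities gives
$A_cQ_b=-Q_b/2$. Since $A_c^2=1$, it follows that $Q_b=0$ for every $b$. Then
$1=0$ in the quotient, a contradiction.
\end{proof}

\section{A special case with exponential memory}\label{sec:memory}

Suppose that $\Theta_t$ takes values in a fixed finite set. By~\cite{NMT},
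classical controllers then have optimal strategies whose memory is bounded
independently of the horizon. For entangled controllers the necessary memory can
be exponentially larger than the entire data record.

\begin{theorem}\label{thm:memory}
There is a time-homogeneous problem with $K=n=2$, with nonnegative costs, and
with $\Theta_t$ in a fixed finite set, that has the following properties. Let
$T\ge2$ and $\nu=2^{\lfloor(T-1)/2\rfloor}$.
\begin{enumerate}
\item A sharing-only strategy has cost zero.
\item In every coordination strategy of cost zero, every realization of the
pending plan $\varphi_1$ has $\dim H^1\ge2^\nu$.
\item In every quantum strategy of cost zero, each wire $(k,t)\to(k,t+1)$ has
dimension at least $2^\nu$, whatever the initial state is.
\end{enumerate}
\end{theorem}

\subsection{The plant}

A \emph{context} is a set of sign variables, possibly with a prescribed product.
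An \emph{operator solution} of a system of contexts assigns involutions to the
variables, so that those in each context commute and have the prescribed
product~\cite{CM}. For a sign $\epsilon$, let $[pqp=\epsilon r]$ denote the six
contexts
\[
 pe_1e_2=1,\quad qe_2e_3=1,\quad e_3e_4e_5=1,\quad pe_5e_6=1,\quad
 re_6e_7=\epsilon,\quad e_1e_4e_7=1,
\]
where $e_1,\dots,e_7$ are new variables. This gadget is due to
Slofstra~\cite{Slo}.

\begin{lemma}\label{lem:gadget}
Every operator solution of $[pqp=\epsilon r]$ satisfies $pqp=\epsilon r$.
Conversely, let $p,q,r$ be real matrix involutions with $pqp=\epsilon r$ and
$qr=rq$. Then $p\otimes1,q\otimes1,r\otimes1$ extend to a real operator solution
with one extra qubit.
\end{lemma}
\begin{proof}See Appendix~\ref{app:gadget}.\end{proof}

The main variables are $g_1,g_2,g_3,a,b,a^\circ,b^\circ,a',b'$. For each
\emph{letter} $\ell\in\{0,1,2,3\}$ we define a system $\cK_\ell$. Every
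$\cK_\ell$ contains the gadget $[aba=-b]$ and an unconstrained singleton for
each main variable. The system $\cK_0$ also contains $aa'=1$ and $bb'=1$. For
$\ell\ge1$, the system $\cK_\ell$ also contains
\[
 [g_\ell a^\circ g_\ell=a'],\qquad[g_\ell b^\circ g_\ell=b'],
\]
and the unconstrained contexts $\{a,a'\},\{a,b'\},\{b,a'\},\{b,b'\}$. Define a
\emph{link} $\lambda$ by $\lambda(a^\circ)=a'$, $\lambda(b^\circ)=b'$, and
$\lambda(v)=v$ for the \emph{persistent} variables $g_1,g_2,g_3,a,b$.

At time $t$ both controllers observe a letter $\ell_t$. We set $\ell_1=0$, and
$\ell_{t+1}$ is uniform on $\{1,2,3\}\setminus\{\ell_t\}$. As long as nobody has
been questioned, the plant chooses uniformly to question nobody, controller~1,
controller~2, or both. If it questions only one, it questions the other at the
next step. Nobody is questioned twice. A question is a uniformly chosen context
of $\cK_{\ell_t}$, observed by its addressee.

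An action assigns signs to all variables. A step costs $1$ if any of the
following rules is broken, and $0$ otherwise.
\begin{itemize}
\item A controller that is not questioned assigns $+1$ to everything.
\item An answer satisfies its context.
\item Simultaneous answers agree on the variables common to their contexts.
\item For consecutive answers, the later value of $v$ equals the earlier value
of $\lambda(v)$, whenever these variables belong to the respective contexts.
\end{itemize}
The state of the plant consists of a finite record of the data needed to apply
these rules, together with the next letter and questions. The record is a
function of $Z_{1:t-1}$, and it determines the law of the rest. So $\Theta_t$
takes finitely many values.

\subsection{Proof of Theorem~\ref{thm:memory}}

For a possible sequence of letters $\omega=(\ell_1,\dots,\ell_t)$, put
$\gamma_\omega=g_{\ell_t}\cdots g_{\ell_2}$. These are exactly the reduced words
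of length at most $T-1$ in three involutions.

\emph{Part 1.} The group $\mathbb{Z}_2*\mathbb{Z}_2*\mathbb{Z}_2$ is residually
finite. So it has a finite quotient in which no nonempty reduced word of length
at most $T-1$ is trivial. Take one qubit for each element of this quotient. Let
$g_i$ permute the qubits by left multiplication, and let $a,b$ be
$\sigma_z,\sigma_x$ on the qubit of the identity. After the letters $\omega$,
set $a'=\gamma_\omega a\gamma_\omega^{-1}$ and
$b'=\gamma_\omega b\gamma_\omega^{-1}$. Let $a^\circ,b^\circ$ be the previous
values of $a',b'$, or $a,b$ at time~1.

By Lemma~\ref{lem:gadget}, this extends to a real operator solution of
$\cK_{\ell_t}$. One extra qubit serves all gadgets, since their new variables
share no context. The controllers share the maximally entangled state
proportional to $\sum_i|ii\rangle$. Each waits until it is questioned and then
measures the involutions in its context. Equal real involutions give equal
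outcomes on this state, so no rule is broken.

\emph{Part 2.} Fix a coordination strategy of cost zero. For
$\omega=(\ell_1,\dots,\ell_t)$, let $h$ be the history of length $t-1$ with the
letters $\ell_{1:t-1}$, no questions, and all signs $+1$. The first rule gives
$p(h)=1$. Realize $\Phi_h$ with a vector $\psi$. For a context $c$ of
$\cK_{\ell_t}$ and $v\in c$, put
\[
 A_{c,v}=\sum_uu(v)\,P^1\big((\ell_t,c),u\big).
\]
Define $B_{c,v}$ in the same way for controller~2. These are involutions, and
those of one context commute. Every test has positive probability. So the second
and third rules show that $\prod_{v\in c}A_{c,v}$ acts on $\psi$ as the
prescribed sign, if there is one, and that $A_{c,v}\psi=B_{c',v}\psi$.

Apply Lemma~\ref{lem:trace} to a constant sequence. Let $\tau_\omega$ be the
resulting functional and $\cA_\omega$ the quotient algebra. In $\cA_\omega$ the
element $A_{c,v}$ does not depend on $c$, and we call it $v$. These elements
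form an operator solution of $\cK_{\ell_t}$.

Now let $t<T$, and let $\ell$ be a possible next letter. Write $o$ for the pair
consisting of the observation ``letter $\ell_t$, no question'' and the action
with all signs $+1$. Then $P^1(o)\psi=P^2(o)\psi=\psi$. Put
\[
 B'_{c',v}=\sum_uu(v)\,P^2\big(o\,((\ell,c'),u)\big).
\]
By~\eqref{eq:consistent}, the probabilities of the next two steps are the
depth-two probabilities of $\Phi_h$. So the fourth rule gives
\begin{equation}\label{eq:link}
 A_{c,\lambda(v)}\psi=B'_{c',v}\psi .
\end{equation}
Hence a word in these $A$'s acts on $\psi$ as the reversed word in the $B'$'s.
By~\eqref{eq:consistent} again, the moments of the $B'$'s are those of
controller~2 after the letters $\omega\ell$. The third rule reverses the word
once more and passes it to controller~1. Thus, for variables in the domain of
$\lambda$,
\begin{equation}\label{eq:moments}
 \tau_\omega\big(\lambda(v_1)\cdots\lambda(v_m)\big)
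 =\tau_{\omega\ell}(v_1\cdots v_m).
\end{equation}

A relation $f=0$ holds in $\cA_\omega$ exactly when $\tau_\omega(f^*f)=0$.
Therefore~\eqref{eq:moments} transfers relations in both directions. Starting
from $\cK_0$ and using Lemma~\ref{lem:gadget} at each step, we obtain
$a'=\gamma_\omega a\gamma_\omega^{-1}$ and
$b'=\gamma_\omega b\gamma_\omega^{-1}$ in $\cA_\omega$. For $t\ge2$ these two
elements commute with $a$ and $b$. Those commutation relations involve only
persistent variables, so they hold in \emph{every} $\cA_{\omega'}$.

Choose $\nu$ distinct reduced words $\gamma$ of length at most
$\lfloor(T-1)/2\rfloor$. For two of them, $\gamma^{-1}\gamma'$ reduces to a
nonempty word of length at most $T-1$. So the pairs
\begin{equation}\label{eq:pairs}
 \gamma a\gamma^{-1},\qquad\gamma b\gamma^{-1}
\end{equation}
commute with one another, and the two members of each pair anticommute. They
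generate a copy of the $2^\nu\times2^\nu$ matrices in every $\cA_\omega$. For
$t=1$, the algebra $\cA_\omega$ is determined by $\varphi_1$. In any realization
of $\varphi_1$ it is a quotient of an algebra of operators on $H^1$. Hence
$(\dim H^1)^2\ge4^\nu$.

\emph{Part 3.} By symmetry take $k=2$. Fix $t<T$, a sequence $\omega$ of length
$t$, and a next letter. Use the realization of $\Phi_h$ from
Proposition~\ref{prop:down}, and use singleton contexts for the persistent
variables. Then $A_v$ acts on the registers of $(1,t)$, and $B_v$ acts on those
of $(2,t)$. Let $W$ be the unitary of $(2,t)$ when it is not questioned, and put
$\chi=W\psi$. Equation~\eqref{eq:link} becomes $A_v\chi=\hat B_v\chi$, where
$\hat B_v$ is an involution on the registers of $(2,t+1)$.

Let $\sigma$ run over the $4^\nu$ products of subsets of the
elements~\eqref{eq:pairs}, written as words in the persistent variables. Put
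$\chi_\sigma=\sigma(A)\chi$. Since $\sigma(A)\psi$ equals the reversed word in
the $B_v$ applied to $\psi$, the vectors $\chi_\sigma$ differ by unitaries on
the registers of $(2,t)$.

Each element $\pi$ of~\eqref{eq:pairs} is a palindrome. So $\pi(A)\pi(\hat B)$
is an involution, and
\[
 \pi(A)\pi(\hat B)\chi_\sigma=(\pi\sigma\pi)(A)\chi=\pm\chi_\sigma .
\]
Different $\sigma$ give different patterns of signs. Hence the reduced states
$\rho_\sigma$ on the registers of $(1,t)$ and $(2,t+1)$ have mutually orthogonal
supports. Of these registers, only the wire $(2,t)\to(2,t+1)$ belongs to
$(2,t)$. Let $d$ be its dimension. Tracing it out leaves a state $\rho$ that
does not depend on $\sigma$. Averaging $\rho_\sigma$ over the $d^2$ Weyl
unitaries on the wire gives $(1\otimes\rho)/d$, so
$\rho_\sigma\le d\,(1\otimes\rho)$. Taking traces over the orthogonal supports
and adding,
\[
 4^\nu\le d\,\tr(1\otimes\rho)=d^2 .
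\]
This proves the theorem.\qed

\section{Comparison with earlier results}\label{sec:compare}

\subsection{The classical structural results}

A program on a one-dimensional space is a deterministic decision tree.
If~\eqref{eq:dp} is restricted to such programs, then $\varphi_t$ is the
collection of partial functions in the second structural result of~\cite{NMT},
up to values on impossible private histories. Extending $\varphi_t$ amounts to
choosing the next prescriptions.

The first structural result of~\cite{NMT} uses a probability distribution on the
private data. In the quantum problem, a plan cannot be replaced by the
probabilities that it assigns to data. For example, let $n=2$, and let
controller~1 have two pending sign measurements $A_1,A_2$ on a maximally mixed
system. They may be $\sigma_z\otimes1$ and $1\otimes\sigma_z$, or they may be
$\sigma_z$ and $\sigma_x$. The probabilities are the same. In the first case an
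extension lets controller~2 announce both signs at the next step, and be right
about whichever was measured. In the second case no extension does so. It would
force the moment $\langle\psi,(A_1A_2)^2\psi\rangle$ to be $1$, whereas that
moment is $-1$.

\subsection{Quantum strategies with latency}

Deshpande and Kulkarni~\cite{DK} and Anantharam~\cite{Ana} exhibit control
problems in which entanglement helps. The closest work to ours is that of Ding
et al.~\cite{Ding}, whose multi-step latency-constrained games use strategies of
the kind considered here. They prove that auxiliary parties add no behaviors up
to closure. Proposition~\ref{prop:relay} is a version of that result and of
Dolev's~\cite{Dolev}, and we claim no novelty for it. They also study forwarding
strategies, which are related to our sharing-only strategies.

The main new step is Proposition~\ref{prop:circuit}, which builds one causal
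circuit from plans that are only required to agree on overlaps. Its ingredients
have precedents. Nested projections describe sequential Bell experiments
in~\cite{BBS}. Uniqueness of dilations is used to localize operations
in~\cite{ESW}. Labelled direct sums appear in causal decompositions of
unitaries~\cite{LB,VMA}. Relation~\eqref{eq:exchange} is a change of path basis
of the kind familiar from subfactor theory~\cite{EK}.

Slofstra~\cite{Slo} constructed a static game that needs unbounded entanglement
as the error tends to zero. Theorem~\ref{thm:memory} uses his gadget but bounds
a different resource. Entanglement is free, the optimum is attained at every
horizon, and the bound is on what must pass from one time step to the next.

\section{Conclusion}\label{sec:conclusion}

For finite plants, finite horizons and finite-dimensional quantum resources,
delayed separation holds for every delay and every number of controllers. The
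plant is summarized by a classical belief, and the strategy by its pending plan.
For delay two, optimal control may need messages beyond the shared data, and
exact optimality may need memory exponential in the horizon.

Our implementation of the coordinator is approximate and uses a large amount of
entanglement. We have not determined when an exact implementation exists, and we
have not treated infinite-dimensional commuting-operator strategies.

\appendix

\section{Proof of Lemma~\ref{lem:label}}\label{app:label}

Decompose $H\cong\bigoplus_\alpha H_\alpha\otimes M_\alpha$, with the program
acting on the factors $H_\alpha$. The inclusion of this space in
$\cC\otimes\bigoplus_\alpha M_\alpha$ proves part~1, with $Q_\alpha$ the
projection onto $M_\alpha$.

For part~2, let $O$ be any operator on $\cC$. For $\alpha\ne\beta$,
\[
 L^*(1_\alpha O1_\beta\otimes1)L=L^*(O\otimes Q_\alpha Q_\beta)L=0,
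\]
and the same holds for $L'$. By Schur's lemma, the commutant of the program is
spanned by the $1_\alpha$. By the double commutant theorem,
$\sum_\alpha1_\alpha O1_\alpha$ is therefore a linear combination of products of
program projections. This conclusion passes to tensor products. Hence
$L^*(O\otimes1)L=L'^*(O\otimes1)L'$ for all $O$.

Write $L=\sum_i|i\rangle\otimes L_i$ in an orthonormal basis of $\cC$, and
likewise for $L'$. We have shown that $L_i^*L_j=L_i'^*L'_j$ for all $i,j$. So
$L_iv\mapsto L'_iv$ extends to an isometry on the span of the vectors $L_iv$.
Extend it by zero to obtain $G$.

\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

There are countably many words, and their moments are bounded. A diagonal
argument gives the subsequence. For any polynomial $f$, up to errors that tend
to zero,
\[
 \langle\psi,f(A)A_i\psi\rangle\approx\langle\psi,f(A)B_i\psi\rangle
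 =\langle B_i\psi,f(A)\psi\rangle\approx\langle\psi,A_if(A)\psi\rangle .
\]
So $\tau$ is a trace. The polynomials with $f(A)\psi\to0$ are those with
$\tau(f^*f)=0$, and they form a left ideal. Since $\tau(ff^*)=\tau(f^*f)$, this
ideal is closed under adjoints and is therefore two-sided. It is proper because
$\tau(1)=1$.

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

In an operator solution,
\[
 pqp=(e_1e_2)(e_2e_3)(e_5e_6)=e_1e_4e_6=e_7e_6=\epsilon r .
\]
For the converse, take $e_1=p\otimes\sigma_x$, $e_2=1\otimes\sigma_x$,
$e_3=q\otimes\sigma_x$, and, in block form with respect to the extra qubit,
\[
 e_4=\begin{pmatrix}0&qp\\pq&0\end{pmatrix},\quad
 e_5=\begin{pmatrix}qpq&0\\0&p\end{pmatrix},\quad
 e_6=\begin{pmatrix}pqpq&0\\0&1\end{pmatrix},\quad
 e_7=\begin{pmatrix}q&0\\0&pqp\end{pmatrix}.
\]
These are real involutions; for $e_6$ this uses that $pqp$ commutes with $q$.
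Multiplication verifies the six products. Three involutions whose product is
$\pm1$ commute with one another.

\begin{thebibliography}{99}

\bibitem{Wit} H.~S. Witsenhausen, ``Separation of estimation and control for
discrete time systems,'' \emph{Proc. IEEE}, vol.~59, pp.~1557--1566, 1971.

\bibitem{VW} P.~Varaiya and J.~Walrand, ``On delayed sharing patterns,''
\emph{IEEE Trans. Autom. Control}, vol.~23, pp.~443--445, 1978.

\bibitem{NMT} A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Optimal control
strategies in delayed sharing information structures,'' \emph{IEEE Trans. Autom.
Control}, vol.~56, pp.~1606--1620, 2011.

\bibitem{NMT2} A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized
stochastic control with partial history sharing: A common information
approach,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~1644--1658, 2013.

\bibitem{CGD} C.~D. Charalambous, U.~Guvercin, and S.~Djouadi, ``Private and
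common information states in decentralized parallel dynamic programming for
delayed sharing patterns,'' arXiv:2604.23439, 2026.

\bibitem{SY} N.~Saldi and S.~Y\"uksel, ``Geometry of information structures,
strategic measures and associated stochastic control topologies,''
\emph{Probab. Surveys}, vol.~19, 2022.

\bibitem{DK} S.~A. Deshpande and A.~A. Kulkarni, ``The quantum advantage in
decentralized control,'' arXiv:2207.12075, 2022.

\bibitem{Ana} V.~Anantharam, ``Quantum advantage in decentralized control of
POMDPs: A control-theoretic view of the Mermin--Peres square,''
arXiv:2501.16690, 2025.

\bibitem{Ding} D.~Ding, Z.~Ji, P.~Pocreau, M.~Xu, and X.~Xu, ``Quantum
nonlocality under latency constraints,'' arXiv:2510.26349, 2025.

\bibitem{IH} S.~Ishizaka and T.~Hiroshima, ``Asymptotic teleportation scheme as
a universal programmable quantum processor,'' \emph{Phys. Rev. Lett.}, vol.~101,
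240501, 2008.

\bibitem{BK} S.~Beigi and R.~K\"onig, ``Simplified instantaneous non-local
quantum computation with applications to position-based cryptography,''
\emph{New J. Phys.}, vol.~13, 093036, 2011.

\bibitem{Dolev} K.~Dolev, ``Constraining the doability of relativistic quantum
tasks,'' arXiv:1909.05403, 2019.

\bibitem{MIP} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen,
``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383, 2020.

\bibitem{PSSTW} V.~I. Paulsen, S.~Severini, D.~Stahlke, I.~G. Todorov, and
A.~Winter, ``Estimating quantum chromatic numbers,'' \emph{J. Funct. Anal.},
vol.~270, pp.~2188--2222, 2016.

\bibitem{Mer} N.~D. Mermin, ``Bringing home the atomic world: Quantum mysteries
for anybody,'' \emph{Amer. J. Phys.}, vol.~49, pp.~940--943, 1981.

\bibitem{CM} R.~Cleve and R.~Mittal, ``Characterization of binary constraint
system games,'' in \emph{Proc. ICALP}, 2014.

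\bibitem{Slo} W.~Slofstra, ``The set of quantum correlations is not closed,''
\emph{Forum Math. Pi}, vol.~7, e1, 2019.

\bibitem{BBS} J.~Bowles, F.~Baccari, and A.~Salavrakos, ``Bounding sets of
sequential quantum correlations and device-independent randomness
certification,'' \emph{Quantum}, vol.~4, 344, 2020.

\bibitem{ESW} T.~Eggeling, D.~Schlingemann, and R.~F. Werner, ``Semicausal
operations are semilocalizable,'' \emph{Europhys. Lett.}, vol.~57,
pp.~782--788, 2002.

\bibitem{LB} R.~Lorenz and J.~Barrett, ``Causal and compositional structure of
unitary transformations,'' \emph{Quantum}, vol.~5, 511, 2021.

\bibitem{VMA} A.~Vanrietvelde, O.~Mestoudjian, and P.~Arrighi, ``Causal
decompositions of 1D quantum cellular automata,'' preprint, 2025.

\bibitem{EK} D.~E. Evans and Y.~Kawahigashi, \emph{Quantum Symmetries on
Operator Algebras}. Oxford University Press, 1998.

\end{thebibliography}
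\end{document}
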